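# A Short Proof of the Output-Sensitive Load Bound for Parallel Acyclic Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Yi (2019) proved that every fixed acyclic join can be computed on $p$ servers of the massively parallel computation (MPC) model in $O(1)$ rounds with load $O\big(\frac{\mathrm{IN}}{p}+\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p}\big)$. Here $\mathrm{IN}\ge p^{1+\epsilon}$ is the input size and $\mathrm{OUT}$ is the output size. Their algorithm recurses on the join tree and calls a second recursive algorithm for hierarchical joins.

We prove the same theorem without either recursion. Each tuple points along an edge of the join tree if it has at least as many extensions beyond that edge as on its own side. A pigeonhole argument then shows where to cut the tree, and the Cauchy–Schwarz inequality bounds the resulting pieces. The algorithm is deterministic, and its only black boxes are sorting and prefix sums. We also include a short proof of their lower bound for acyclic joins that are not r-hierarchical, which matches up to a logarithmic factor when $\mathrm{OUT}=O(p\cdot\mathrm{IN})$.

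## 1 Introduction

Let $\mathcal Q=(\mathcal V,\mathcal E)$ be a hypergraph whose vertices are attributes. An *instance* of the *join* $\mathcal Q$ provides, for every $e\in\mathcal E$, a set $R(e)$ of tuples over the attributes in $e$. Two tuples *agree*, written $t\sim t'$, if they coincide on their shared attributes. A *join result* is a choice of pairwise agreeing tuples, one per relation. We write $\mathrm{IN}=\sum_e|R(e)|$, and $\mathrm{OUT}$ for the number of join results. The query is fixed, so hidden constants may depend on it.

The join is *acyclic* if it has a *join tree*: a tree $\mathcal T$ on the node set $\mathcal E$ in which $\mathcal E_x=\{e:x\in e\}$ is connected for every attribute $x$.

### 1.1 The model of computation

We use the model of [9]. The input starts out spread evenly over $p$ servers, which alternate between local computation and rounds of communication. The *load* is the largest amount of data that a server holds initially or receives in one round. A tuple or an $O(\log\mathrm{IN})$-bit integer counts as one unit, and outgoing messages are not charged. Algorithms are *tuple-based*: a server may emit a join result only if it holds copies of all its tuples. Emitting is free. As in [9], we assume throughout that $\mathrm{IN}\ge p^{1+\epsilon}$ for a constant $\epsilon>0$.

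### 1.2 Join algorithms in the MPC model

Two relations can be joined with load $O(\mathrm{IN}/p+\sqrt{\mathrm{OUT}/p})$ [3, 8]. With this subroutine, the Yannakakis algorithm [13] handles any acyclic join with load $O((\mathrm{IN}+\mathrm{OUT})/p)$; see [1, 9]. Its bottleneck is the need to move intermediate results as large as the output.

Hu and Yi [9, Theorem 7] lowered the load to $O((\mathrm{IN}+\sqrt{\mathrm{IN}\cdot\mathrm{OUT}})/p)$. They take a node whose children are leaves, split the children into heavy and light parts, and then split the node itself by a second heavy/light rule. Three kinds of sub-joins arise. The first is evaluated by pairwise joins. The second uses their recursive instance-optimal algorithm for hierarchical joins. The third is passed to a recursive call, which is analyzed under a strengthened induction hypothesis. We know of no other proof of this bound.

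### 1.3 Our results

We give a new proof of this theorem, for all acyclic joins and all output sizes (Theorem 1). The relations are partitioned just once, by comparing two counts for each tuple and incident tree edge. Each resulting sub-join is then a product, key by key, of pieces of size at most $\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}$. The proof needs no degree thresholds, no induction on the load, and no algorithm for hierarchical joins.

The subroutines are proved here as well. A single lemma (Lemma 1) performs both the binary joins and the final product, without parallel packing or server allocation.

Section 4.3, on which the upper bound does not depend, reproves the lower bound of [9, Theorem 8] for acyclic joins that are not r-hierarchical. The hard instance and its analysis are those of Hu and Yi. The saving there is a short proof of the structural fact to which they devote their appendix. We do not treat their results on instance-optimality or on the triangle join.

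### 1.4 Other related results

The idea of splitting an instance and giving each part its own plan is taken from [9]. So is the device, in Case 1 below, of attaching a central tuple to each of its branches (their Step 3.1). Related partitions of acyclic instances are used in the RAM model for queries with projections [4, 7, 14]. In particular, [14, Example 4.2] contains an entropic analogue of the inequality in Section 3. Our counts come from standard sum-product message passing on a join tree (see, e.g., [10]). Our pigeonhole step is the familiar argument behind Jordan's theorem that a tree has one centroid or two adjacent ones [11].

## 2 MPC Primitives

A *record* consists of $O(1)$ tuples and integers. The following operations on $N\le\mathrm{IN}^{O(1)}$ records are deterministic and take $O(1)$ rounds with load $O((\mathrm{IN}+N)/p)$.

**Sorting and prefix sums [5, 6, 8]:** Sort the records, or compute all prefix sums of their values under an associative operator. The cited algorithms have load $O(N/p)$ on $N\ge p^{1+\epsilon}$ evenly distributed records. Smaller inputs are padded with dummies. Unevenly distributed records are first given serial numbers, by a prefix sum over the $p$ local counts, and record $j$ is sent to server $j\bmod p$.

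**Sum-by-key and multi-numbering [8]:** Each record learns the total value of the records with its key, and its own rank among them. To do this, sort by key and take prefix and suffix sums that restart at each new key.

Now let $S_1,\dots,S_k$ be sets of records with keys, where $k=O(1)$. Their *keyed product* consists of all $(s_1,\dots,s_k)\in S_1\times\dots\times S_k$ whose $k$ keys are equal. A binary join is the case $k=2$. The bound below is known [3, 8, 9], and we prove it directly using the block grid of the HyperCube algorithm [2].

**Lemma 1.** *A keyed product with $N$ input records and $Z$ results can be emitted, each result once, in $O(1)$ rounds with load $O\big(\frac{\mathrm{IN}+N}{p}+\sqrt{Z/p}\big)$.*

*Proof.* Let $n_i(z)$ be the number of records of $S_i$ with key $z$. Compute these numbers by sum-by-key, and discard every key for which one of them is zero. Compute $Z=\sum_z\prod_i n_i(z)$ and set $L=\lceil N/p+\sqrt{Z/p}\,\rceil$.

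Using multi-numbering, cut the records of $S_i$ with key $z$ into $\lceil n_i(z)/L\rceil$ blocks of size at most $L$. A *task* for $z$ is a choice of one such block for each $i$. Every result belongs to exactly one task. Give each task for $z$ the *length* $\ell(z)=\min\{L,\max_i n_i(z)\}$, so that it involves at most $k\,\ell(z)$ records. The tasks for $z$ have total length

$$c(z)=\ell(z)\prod_i\Big\lceil\frac{n_i(z)}{L}\Big\rceil\le 2^k\Big(\max_i n_i(z)+\frac1L\prod_i n_i(z)\Big).$$

Indeed, if at most one $n_i(z)$ exceeds $L$, then $c(z)\le2\max_i n_i(z)$. If at least two do, then $c(z)\le L\prod_{i:\,n_i(z)>L}(2n_i(z)/L)\le 2^k\prod_i n_i(z)/L$. Summing over the keys,

$$\sum_z c(z)\le2^k(N+Z/L)\le pB,\qquad\text{where } B=2^{k+1}L.$$

Lay the tasks end to end from position $0$, ordered by key and then by block numbers. Assign the task starting at position $x$ to server $\lfloor x/B\rfloor\in\{0,\dots,p-1\}$. The tasks of one server have total length at most $B+L$, so they involve $O(L)$ records.

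A prefix sum of $c(z)$ over the keys tells each record where the tasks for its key begin. From this position, the numbers $n_i(z)$, and its own block number, the record determines the servers of all its tasks and is sent to them. Each server then emits the results of its tasks. ∎

## 3 Line-3 Join

The main inequality already appears for $R_1(A,B)\bowtie R_2(B,C)\bowtie R_3(C,D)$. Suppose that $t\in R_2$ agrees with $\alpha(t)$ tuples of $R_1$ and $\beta(t)$ tuples of $R_3$, so that $\sum_t\alpha(t)\beta(t)=\mathrm{OUT}$. Join each $t$ first with the side on which it has fewer partners, and then with the other side. By Cauchy–Schwarz, the number of intermediate results is

$$\sum_{t\in R_2}\min\{\alpha(t),\beta(t)\}\le\sum_{t\in R_2}\sqrt{\alpha(t)\beta(t)}\le\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}.$$

The general algorithm makes this comparison across every edge of the join tree.

## 4 Acyclic Joins

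Fix a join tree $\mathcal T$ with $m\ge2$ nodes; a single relation can simply be emitted. For a tree edge $uv$, the *$u$-side* and the *$v$-side* are the components of $\mathcal T-uv$ containing $u$ and $v$, respectively. Within any subtree, the nodes containing a given attribute are connected. This gives the only property of join trees that the algorithm uses:

> $(*)$ A choice of one tuple at each node of a subtree is a join result of that subtree if and only if the tuples at adjacent nodes agree.

### 4.1 The Yannakakis algorithm revisited

For a tuple $t\in R(u)$ and a neighbor $v$ of $u$, define:

- $w(t)$, the number of join results of $\mathcal Q$ that contain $t$;
- $\mathrm{near}_v(t)$, the number of join results of the $u$-side that contain $t$;
- $\mathrm{far}_v(t)$, the number of join results of the $v$-side whose tuple at $v$ agrees with $t$.

By $(*)$, with $v'$ ranging over the neighbors of $u$,

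$$\mathrm{near}_v(t)=\prod_{v'\ne v}\mathrm{far}_{v'}(t),\qquad \mathrm{far}_v(t)=\sum_{t'\in R(v),\ t'\sim t}\mathrm{near}_u(t'),\qquad w(t)=\mathrm{near}_v(t)\cdot\mathrm{far}_v(t).\tag{1}$$

To evaluate (1), compute $\mathrm{far}_v$ on $R(u)$ for the $2(m-1)$ ordered pairs $(u,v)$ of adjacent nodes, in increasing order of the size of the $v$-side. The products are local. Each sum is one sum-by-key on the attributes $u\cap v$, in which the tuples of $R(u)$ take part with value $0$. (If $u\cap v=\emptyset$, all keys are equal.) Thus every tuple learns its counts in $O(1)$ rounds with load $O(\mathrm{IN}/p)$. The counts are at most $\mathrm{IN}^m$, so they have $O(\log \mathrm{IN})$ bits.

**Lemma 2.** *If an acyclic join has at most $\mathrm{IN}$ input tuples and $M$ results, then the results can be stored as records in $O(1)$ rounds with load $O((\mathrm{IN}+M)/p)$.*

*Proof.* For one relation there is nothing to do. Otherwise, compute $w$ for this join and drop the tuples with $w(t)=0$. Join the relations one at a time, keeping the set of joined nodes connected. Every surviving tuple agrees with a surviving tuple at each adjacent node. So by $(*)$ the intermediate sizes never decrease, and all are at most $M$. Apply Lemma 1 to each binary join, and note that $\sqrt{M/p}\le1+M/p$. ∎

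### 4.2 Algorithm

**Step (1): Counting.** Compute the counts (1) on the input instance. Below, $\mathrm{near}$, $\mathrm{far}$ and $w$ always refer to this instance. Since $\sum_{t\in R(u)}w(t)=\mathrm{OUT}$, the Cauchy–Schwarz inequality gives, for all adjacent $u$ and $v$,

$$\sum_{t\in R(u)}\min\{\mathrm{near}_v(t),\mathrm{far}_v(t)\}\le\sum_{t\in R(u)}\sqrt{w(t)}\le\sqrt{|R(u)|\cdot\mathrm{OUT}}.\tag{2}$$

**Step (2): Partitioning.** A tuple $t\in R(u)$ *points* to the first neighbor $v$, in some fixed order, for which $\mathrm{near}_v(t)\le\mathrm{far}_v(t)$. If there is no such neighbor, it points nowhere. Partition each relation according to where its tuples point.

Choosing one part $R'(u)$ of each relation $R(u)$ defines a *sub-join*. There are $O(1)$ sub-joins, and every join result belongs to exactly one of them. We process them one after another.

**Step (3): Cutting the tree.** In a given sub-join, all tuples at a node point the same way, so we may say that the node does. We cut the sub-join into *pieces*. Each piece is the join of the relations $R'(\cdot)$ over a subtree.

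**Case 1: Some node $u$ points nowhere.** For each neighbor $v$ of $u$, take the piece on $u$ together with the $v$-side. Its size is at most $\sum_{t\in R'(u)}\mathrm{far}_v(t)$. Every $t$ in this sum has $\mathrm{far}_v(t)<\mathrm{near}_v(t)$, so the sum is bounded by (2). By $(*)$, the sub-join is the keyed product of these pieces, where the key of a record is its tuple at $u$.

**Case 2: Every node points to a neighbor.** Then $m$ nodes choose among $m-1$ edges, so two adjacent nodes $u$ and $v$ point to each other. Take the two pieces on the $u$-side and the $v$-side. The first has size at most $\sum_{t\in R'(u)}\mathrm{near}_v(t)$. Every $t$ in this sum has $\mathrm{near}_v(t)\le\mathrm{far}_v(t)$, so the sum is bounded by (2). The second piece is symmetric. By $(*)$, the sub-join is the keyed product of the two pieces, where the key of a record is its value on $u\cap v$.

**Step (4): Joining.** Build the pieces by Lemma 2, and emit their keyed product by Lemma 1.

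In both cases there are $O(1)$ pieces, each of size at most $\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}$, and their keyed product has at most $\mathrm{OUT}$ results. The load is therefore

$$O\Big(\frac{\mathrm{IN}}p+\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}p+\sqrt{\frac{\mathrm{OUT}}p}\Big).$$

The last term is at most the second because $p\le\mathrm{IN}$. Records carry copies of their input tuples, so the algorithm is tuple-based. This proves the theorem.

**Theorem 1** ([9, Theorem 7]). *Fix an acyclic join and $\epsilon>0$. On every instance with $\mathrm{IN}\ge p^{1+\epsilon}$, the deterministic algorithm above emits each join result exactly once, using $p$ servers, $O(1)$ rounds, and load*
$$O\Big(\frac{\mathrm{IN}}p+\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}p\Big).$$

**Remark.** The induction in [9] gives the finer bound $O\big((\mathrm{IN}+\sqrt{N_\beta\cdot\mathrm{OUT}})/p+\sqrt{\mathrm{OUT}/p}\big)$, where $N_\beta$ counts the tuples outside one group of sibling leaves. This follows here too. At a leaf $u$ we have $\mathrm{near}_v(t)=1$, so the left side of (2) is at most $\mathrm{IN}$. Hence $N_\beta$ can even be replaced by the largest size of a relation at a non-leaf node.

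### 4.3 Lower bound

A join is *hierarchical* if any two of the sets $\mathcal E_x$ are nested or disjoint. It is *r-hierarchical* if it becomes hierarchical once all hyperedges contained in other hyperedges are deleted. The next lemma is the direction of [9, Lemma 2] that the lower bound needs. It is a relative of Wolk's characterization of the comparability graphs of trees [12].

**Lemma 3.** *An acyclic join that is not r-hierarchical has four distinct attributes $x_1,x_2,x_3,x_4$ such that two of them share a hyperedge exactly when they are consecutive.*

*Proof.* A hyperedge contained in another is contained in its neighbor on the tree path between them. Merging it into that neighbor leaves a join tree, and does not change which attributes share a hyperedge. So assume that no hyperedge contains another.

Choose $x_2,x_3$ so that $\mathcal E_{x_2}$ and $\mathcal E_{x_3}$ are neither nested nor disjoint. Their intersection $K$ is a nonempty subtree. As $\mathcal E_{x_2}$ is connected, some $e\in\mathcal E_{x_2}\setminus K$ is adjacent to some $f\in K$. Let $U$ be the component of $\mathcal T-K$ containing $e$, and pick $x_1\in e\setminus f$. The only tree edge leaving $U$ is $ef$. Hence $x_1$ occurs only in $U$, while $x_3\in f\setminus e$ does not occur in $U$.

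Symmetrically, some $x_4$ shares a hyperedge with $x_3$ and occurs only in a component $U'$ of $\mathcal T-K$ in which $x_2$ does not occur. Since $x_2$ occurs in $U$, the two components are different, hence disjoint. The lemma follows. ∎

For $\mathrm{OUT}<\mathrm{IN}$, the load in Theorem 1 is $O(\mathrm{IN}/p)$ and cannot be improved. The following theorem treats larger outputs.

**Theorem 2** ([9, Theorem 8]). *Fix an acyclic join that is not r-hierarchical. For all sufficiently large $\mathrm{IN}$ and all $\mathrm{IN}\le\mathrm{OUT}\le\mathrm{IN}^2$, some instance with $\Theta(\mathrm{IN})$ tuples and $\Theta(\mathrm{OUT})$ results forces every tuple-based $O(1)$-round algorithm to have load*
$$\Omega\Big(\min\Big\{\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p\log\mathrm{IN}},\ \frac{\mathrm{IN}}{\sqrt p}\Big\}\Big).$$

*Proof.* We follow [9]. Put $\tau=\lfloor\sqrt{\mathrm{OUT}/\mathrm{IN}}\rfloor$ and $n=\lceil\mathrm{IN}/\tau\rceil$, so that $n\ge\sqrt{\mathrm{IN}}\ge\tau$. Take $x_1,\dots,x_4$ from Lemma 3. Let $R_1(x_1,x_2)$ contain a *group* of $\tau$ tuples for each value of $x_2$ in $[n]$, and let $R_3(x_3,x_4)$ contain such a group for each value of $x_3$ in $[n]$. Include each pair of $[n]^2$ in $R_2(x_2,x_3)$ independently with probability $\tau/n$.

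For two $s$-element subsets of $[n]$, the number $X$ of pairs of $R_2$ in their product satisfies $\mathbb E[\exp X]\le\exp(2s^2\tau/n)$. By Markov's inequality, the bound

$$X\le2s^2\tau/n+4s\ln n\tag{3}$$

fails with probability at most $n^{-4s}$. So it holds for all $s\ge1$ and all such subsets, except with probability at most $\sum_{s\ge1}n^{-2s}=o(1)$. By Chebyshev's inequality, $n\tau/2\le|R_2|\le2n\tau$ with probability $1-o(1)$. Fix an $R_2$ with both properties.

Let $J$ be $R_1\bowtie R_2\bowtie R_3$, extended by a constant value on all other attributes, and set $R(e)=\pi_eJ$ for each $e\in\mathcal E$. By Lemma 3, this instance has $\Theta(n\tau)=\Theta(\mathrm{IN})$ tuples and its join is $J$. Moreover, $|J|=\tau^2|R_2|=\Theta(\mathrm{OUT})$. Fix hyperedges containing $\{x_1,x_2\}$ and $\{x_3,x_4\}$, and identify their tuples with the corresponding tuples of $R_1$ and $R_3$.

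Let $M$ be the largest number of tuples that one server sees during the computation, so the load is $\Omega(M)$. We may assume $M\le n\tau$, since otherwise we are done. Let $s=\lceil M/\tau\rceil$, and give each server all of $R_2$ for free.

When a server's tuples from $R_3$ are fixed, all tuples in a group of $R_1$ yield the same number of results. Replacing its tuples from $R_1$ by the $s$ best whole groups therefore does not decrease its number of results. We then do the same for $R_3$. If $M\ge\tau$, then $s\le2M/\tau$, and by (3) the server emits at most

$$\tau^2\big(2s^2\tau/n+4s\ln n\big)\le8\tau\big(M^2/n+M\ln n\big)$$

results. The right side is also a valid bound if $M<\tau$, since the server then emits at most $M^2\le\tau M$ results.

The $p$ servers together emit $|J|\ge n\tau^3/2$ results. Hence $M^2/n+M\ln n\ge n\tau^2/(16p)$, which forces $M=\Omega(n\tau/\sqrt p)$ or $M=\Omega(n\tau^2/(p\ln n))$. Finally, $n\tau=\Theta(\mathrm{IN})$, $n\tau^2=\Theta(\sqrt{\mathrm{IN}\cdot\mathrm{OUT}})$ and $n\le\mathrm{IN}$. ∎
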